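# The Statistical Limits of Self-Supervised Distribution Matching: Minimax Rates and the Value of Lipschitz Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution Matching (DM) trains an encoder to align augmented views and to send the data law on $[0,1]^d$ to a designed reference on a sphere of dimension $q$. When some $L$-Lipschitz encoder does both exactly, the known bound on the population DM risk after $n$ observations is $n^{-1/(d+2)}$, up to logarithms. We show that the best possible rate depends sharply on the Lipschitz constant allowed to the learner. With constant $L$, the minimax risk has order $n^{-1/d}$. With a polylogarithmic constant, it has order $n^{-2/d}+n^{-1/q}$, up to logarithms. A small amount of slack therefore squares the rate when $d\geq2q$, and removes the ambient dimension from the exponent of the matching error. No density or intrinsic-dimension assumption is made on the data.

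## 1 INTRODUCTION

Self-supervised pretraining moves the statistical cost of a learning problem from labelled to unlabelled observations, so it matters how large that cost must be. Jiao et al. (2025) give a formulation in which the question is precise. Their Distribution Matching (DM) risk adds an alignment loss to the Mallows distance between the representation law and a known reference. They bound this risk by $n^{-1/(d+2)}$, up to logarithms, and the square root of that bound gives the exponent $1/(2d+4)$ in their classification guarantee.

DM is presented as generative learning run backwards. In the forward direction, an unrestricted law on $[0,1]^d$ cannot be learned in Mallows distance faster than $n^{-1/d}$, however rich the generator class (Singh and Póczos, 2018). The same limit might be expected for encoders. An encoder, however, need not identify the data law. It only has to produce a law that is already known.

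We show that the generative rate is exactly the limit when the encoder is held to the Lipschitz constant of the ideal one. A slightly steeper encoder can scatter the mass that the sample has not resolved and then correct the result in the latent space. The ambient dimension then enters the exponent through alignment alone.

### 1.1 Contributions

We make three contributions, all for the reference law of Jiao et al. (2025).

(a) **The rate without slack.** For encoders with Lipschitz constant $L$, or slightly more, the minimax DM risk has order $n^{-1/d}$. The lower bound rests on a rigidity property of the reference.

(b) **An estimator that passes this limit.** An encoder with polylogarithmic Lipschitz constant has alignment loss $\widetilde{\mathcal O}(n^{-2/d})$ and matching error $\widetilde{\mathcal O}(n^{-1/q})$ on every realizable problem.

(c) **Optimality of both exponents.** No estimator with Lipschitz constant $n^{o(1)}$ improves the resulting exponent $\min\{2/d,1/q\}$, even if it knows the augmentations.

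### 1.2 Related work

The closest result is the upper bound of Jiao et al. (2025, Appendix B), whose analysis builds on Huang et al. (2023). The flow-based successor of Jiao et al. (2026) is analysed at the population level. We know of no earlier lower bound for the DM risk.

The matching term also appears in Wasserstein autoencoders. Existing bounds there involve the ambient dimension or an assumed intrinsic dimension of the data (Chakrabarty et al., 2023; Chakraborty and Bartlett, 2024). Our matching exponent involves neither. Balakrishnan (2026) shows that estimating any valid transport from a known source to an unknown target inherits the lower bounds of distribution estimation. We study an unknown source and a known, lower-dimensional target.

Our transport construction uses the flow method of Moser (1965) and the scale-by-scale correction of Rivière and Ye (1996). Dymond (2020) exploits the fact that this correction has bounded cost when the density oscillates by the reciprocal of the number of scales; Lemma 2 is a weighted version of that fact. Transforming distributions by triangle waves is familiar from Bailey and Telgarsky (2018). Our perturbation step is built on a Whitney-type decomposition around the sample.

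## 2 METHODOLOGY

### 2.1 Statistical setting

Let $3\leq d^\star\leq d$ and $q=d^\star-1$. Fix orthonormal centres $c_1,\ldots,c_K\in\mathbb R^{d^\star}$, positive weights $\alpha_k$ summing to one, and a spread $0<\epsilon\leq1/2$. We normalise the representation radius to one. The reference $\mathbb P_{\mathcal R}$ is the mixture, with weights $\alpha_k$, of the laws of
$$
\frac{c_k+\epsilon U}{|c_k+\epsilon U|},\qquad U\text{ uniform on the unit sphere of }\mathbb R^{d^\star}.
$$

Let $X_S\sim\mathbb P_S$ on $[0,1]^d$. Draw $A,A'$ independently and uniformly from a family $\mathcal A$, and put $X=A(X_S)$ and $X'=A'(X_S)$. Write $\mathbb P_{\mathcal A}$ for the law of $X$ and $\mathcal W$ for the first-order Mallows–Wasserstein distance. For fixed $\lambda>0$, the DM risk of $f:\mathbb R^d\to\mathbb R^{d^\star}$ is
$$
\mathcal L(f)=\mathcal L_{\rm align}(f)+\lambda\mathcal W(f_\sharp\mathbb P_{\mathcal A},\mathbb P_{\mathcal R}),\qquad
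\mathcal L_{\rm align}(f)=\mathbb E|f(X)-f(X')|^2 .
$$
Fix constants $L\geq10$, $Q\geq2$ and $M\geq d+1$.

**Assumption 1 (Regular augmentations).** The family $\mathcal A$ contains the identity and consists of at most $M$ maps of the cube into itself, each $Q$-Lipschitz.

**Assumption 2 (Realizability).** Some $L$-Lipschitz $f^\star$ has $\mathcal L(f^\star)=0$.

These are the conditions behind the bound $n^{-1/(d+2)}$. Assumption 2 is the consequence that Jiao et al. (2025) draw from their Assumption 5. All our hard instances also satisfy that stronger assumption, with $\phi=f^\star$ and identity transports.

An estimator may be randomised, and may use $\mathcal A$ and $n$ independent copies of $(X_S,X,X')$. Define
$$
V_n(\Lambda)=\inf_{\hat f:\ {\rm Lip}(\hat f)\leq\Lambda}\ \sup_{(\mathbb P_S,\mathcal A)}\mathbb E\mathcal L(\hat f),
$$
where the supremum is subject to Assumptions 1 and 2. Let $V_n^0(\Lambda)\leq V_n(\Lambda)$ be the same quantity restricted to $\mathcal A=\{{\rm id}\}$, which is the pure matching problem. We impose no range constraint on estimators, so our lower bounds also cover spherical and annular encoder classes.

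Throughout, $n$ is sufficiently large and $\ell=\log n$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,L,Q,M,\lambda$ and the reference, but not on $n$ or $\Lambda$.

### 2.2 Coordinates for the reference

Component $k$ is supported on the cap $S_k$ of angular radius $\arcsin\epsilon$ around $c_k$. Distinct caps are more than $1/2$ apart. Identify $c_k^\perp$ with $\mathbb R^q$, and let $\pi_k$ be $\epsilon^{-1}$ times the orthogonal projection onto it. Then $\pi_k$ maps $S_k$ onto the closed unit ball $\mathbb B$, with inverse
$$
\iota_k(y)=\epsilon y+(1-\epsilon^2|y|^2)^{1/2}c_k,\qquad {\rm Lip}(\iota_k)\leq\epsilon(1-\epsilon^2)^{-1/2}\leq1 .
$$

The ray through $\iota_k(y)$ meets the sphere of radius $\epsilon$ about $c_k$ at distances $t_\pm=(1-\epsilon^2|y|^2)^{1/2}\pm\epsilon(1-|y|^2)^{1/2}$, with incidence cosine $(1-|y|^2)^{1/2}$. Hence $\mathbb P_{\mathcal R}=\sum_k\alpha_k(\iota_k)_\sharp\mu$, where
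$$
\frac{d\mu}{dy}\ \propto\ \frac{t_+^q+t_-^q}{(1-\epsilon^2|y|^2)^{1/2}}\,(1-|y|^2)^{-1/2}. \tag{1}
$$
The first factor is smooth, radial and positive on $\mathbb B$. For open balls it follows that
$$
\mu(B(y,r))\asymp r^q(r+1-|y|)^{-1/2},\qquad y\in\mathbb B,\ 0<r\leq2. \tag{2}
$$

Given a resolution $\delta=2^{-J}$ and $H\geq1$, call a law $\nu$ on $\mathbb B$ *$H$-dominated* if $\nu(B(y,\delta))\leq H\mu(B(y,\delta))$ for all $y\in\mathbb B$. Covering by $\delta$-balls and using (2) gives, for such $\nu$ and any fixed $C$,
$$
\nu(B(y,Cr))\lesssim H(r/\delta)^q\mu(B(y,\delta)),\qquad\delta\leq r\leq1. \tag{3}
$$

### 2.3 Estimation

For notational convenience the estimator uses $2n$ pairs $(X_i,X_i')$. Let $\delta=2^{-J}$ be the smallest power of two that is at least $n^{-1/q}$. Let $C_1$ and then $C_2$ be sufficiently large constants.

**Step 1 (Assignment).** Choose labels $k_i$ and points $y_i\in\mathbb B$, for $i\leq n$, such that:

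- the rule $X_i,X_i'\mapsto\iota_{k_i}(y_i)$ is well defined and $L$-Lipschitz;
- the empirical law of the $y_i$ is $C_1\ell$-dominated;
- the frequency of each label $k$ is within $C_1(\ell/n)^{1/2}$ of $\alpha_k$.

If this is impossible, return the constant $c_1$. Otherwise the rule $X_i,X_i'\mapsto y_i$ has Lipschitz constant $\mathcal O(1)$. Extend it to $f_0:\mathbb R^d\to\mathbb B$ by Kirszbraun's theorem and projection onto $\mathbb B$.

Fix a grid of constant side at most $1/(8L\sqrt d)$. Let $E_k$ be the union of its closed cubes that contain a view with label $k$. Distinct $E_k$ are at least $1/(4L)$ apart.

**Step 2 (Perturbation away from the sample).** Let $t(x)$ be the sup-norm distance from $x$ to the views used in Step 1. Consider all pairs $a=(r_a,v_a)$ such that $r_a\in[\delta,1]$ is a power of two, $v_a\in r_a\mathbb Z^d\cap[0,1]^d$, and $2r_a\leq t(v_a)\leq6r_a$. Put $\psi_a(x)=(1-\|x-v_a\|_\infty/r_a)_+$. With independent $\xi_a$ uniform on $\mathbb B$, set
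$$
F(x)=f_0(x)+2^{-d-2}\sum_a r_a\psi_a(x)\{\xi_a-f_0(x)\}. \tag{4}
$$

**Step 3 (Latent calibration).** Let $\hat\nu_k$ be the empirical law of those $F(X_i)$, $n<i\leq2n$, with $X_i\in E_k$. Choose
$$
\hat T_k\in\arg\min\{\mathcal W(T_\sharp\hat\nu_k,\mu):\ T:\mathbb B\to\mathbb B,\ {\rm Lip}(T)\leq C_2\ell^{12}\},
$$
taking the identity if there are no such points. Set $\hat f=\iota_k\circ\hat T_k\circ F$ on $E_k$. Extend $\hat f$ to a sphere-valued map on $\mathbb R^d$ by applying Kirszbraun's theorem in stereographic coordinates with pole $-c_1$.

## 3 THEORETICAL GUARANTEES

Appendix A develops the transport tools. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

### 3.1 Encoders without slack

**Theorem 1.** *There is $c_0>0$ such that, for $L\leq\Lambda\leq(1+c_0)L$,*
$$
V_n(\Lambda)\asymp V_n^0(\Lambda)\asymp n^{-1/d}.
$$

For the lower bound, the data contain a copy of the reference with small holes at spacing $h\asymp n^{-1/d}$. The missing mass lies on hidden patches in a $d$-dimensional cube. An encoder without slack must act almost isometrically on the copy, so it must send the patches into the holes. Since it cannot locate the patches, it must be nearly locally constant on most of the cube. Poincaré's inequality then forces collapse.

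### 3.2 Encoders with polylogarithmic slack

**Theorem 2.** *The estimator of Section 2.3 has unit-norm outputs and ${\rm Lip}(\hat f)\leq C_0\log^{12}n$ for a constant $C_0$. Uniformly under Assumptions 1 and 2,*
$$
\mathbb E\mathcal L_{\rm align}(\hat f)\lesssim n^{-2/d}\log^{24}n,\qquad
\mathbb E\mathcal W(\hat f_\sharp\mathbb P_{\mathcal A},\mathbb P_{\mathcal R})\lesssim n^{-1/q}\log^{13}n .
$$

Regions missed by the sample carry little mass individually, so their independent perturbations in (4) average out. This makes $F_\sharp\mathbb P_{\mathcal A}$ dominated by $\mu$ up to logarithms. Every dominated law can be carried close to $\mu$ by a map with polylogarithmic Lipschitz constant, and learning that map is a $q$-dimensional problem. The perturbation vanishes at the training views, so their alignment is preserved.

### 3.3 Optimality

**Theorem 3.** *For every $\Lambda\geq L$,*
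$$
\text{(a)}\quad V_n(\Lambda)\gtrsim\Lambda^{-3}n^{-2/d},\qquad\qquad
\text{(b)}\quad V_n^0(\Lambda)\gtrsim\frac{n^{-1/q}}{\Lambda^q\log(n\Lambda)} .
$$

**Corollary 1.** *If $C_0\log^{12}n\leq\Lambda_n\leq n^{o(1)}$, then*
$$
V_n(\Lambda_n)=n^{-\min\{2/d,\,1/q\}+o(1)},\qquad V_n^0(\Lambda_n)=n^{-1/q+o(1)} .
$$
*For polylogarithmic $\Lambda_n$, the upper and lower bounds differ by logarithmic factors.*

The CIFAR experiments of Jiao et al. (2025) have $d=3072$ and $q=383$. In these dimensions matching determines the rate without slack, whereas alignment determines it with slack.

**Remark 1 (Relation to classification).** These results limit any argument that bounds classification error by the square root of the worst-case DM risk. The best exponent available through that route is $1/(2d)$ without slack and $\min\{1/d,1/(2q)\}$ with it. We do not claim a lower bound on classification error itself.

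We also do not impose the augmentation-refinement condition of Jiao et al. (2025, Assumption 4), which their bound on the DM risk does not use. With fixed $\epsilon>0$ and no distribution shift, it cannot be imposed together with their realizability assumption. An invariant $L$-Lipschitz encoder would then send almost all the mass into boundedly many sets of vanishing diameter, while $\mathbb P_{\mathcal R}$ has no atoms.

## 4 DISCUSSION

Reversing the direction of generative learning changes its statistical cost, provided that the encoder has some Lipschitz slack. Matching the reference then has a rate set by the representation dimension. The ambient dimension remains in the cost of making the encoder invariant.

We have not determined the rate for constants between $(1+c_0)L$ and $C_0\log^{12}n$. This range includes the large fixed constant in the sieve of Jiao et al. (2025), for which our results place the minimax risk between $n^{-2/d}$ and $n^{-1/d}$. Our constants grow rapidly with dimension and the logarithmic powers have not been optimised. The estimator establishes what is statistically attainable; we make no claim of computational efficiency.

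## Appendix A. Lipschitz transport to the reference

We write $\mu(g)=\int g\,d\mu$. For $j\geq0$ and $a\in\mathbb Z^q$, define the hat function $\varphi_{j,a}(y)=\prod_i(1-|2^jy_i-a_i|)_+$, discarding those that vanish on $\mathbb B$. At each level the hats sum to one on $\mathbb B$. They satisfy $\varphi_{j-1,a}=\sum_b\gamma_{ab}\varphi_{j,b}$, with $\gamma_{ab}\geq0$ and $\sum_a\gamma_{ab}=1$.

### A.1 Correcting a nearly flat density

**Lemma 1.** *Let $g:\mathbb B\to\mathbb R$ vanish outside a ball of radius $r\lesssim1$, with $\mu(g)=0$ and $\|g\|_\infty+r\,{\rm Lip}(g)\leq1$. There is a field $u:\mathbb B\to\mathbb R^q$, vanishing outside the concentric ball of radius $Cr$, such that $\|u\|_\infty/r+{\rm Lip}(u)\lesssim1$ and*
$$
\mu(g\zeta)=\mu(u\cdot\nabla\zeta)\qquad\text{for all }\zeta\in C^1(\mathbb R^q).
$$

*Proof.* It suffices to treat $r$ below a small constant. For larger $r$, split $g$ by a fixed fine partition of unity. Then make each piece have mean zero by passing multiples of fixed bump functions along a spanning tree of overlapping pieces.

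Cover $\mathbb B$ by the identity chart in the interior and finitely many charts that use $s_1=1-|y|^2$ and angular coordinates. By (1), in each chart $\mu=\omega\cdot(m_1\otimes\cdots\otimes m_q)$ with $\omega$ smooth and positive. Each $m_i$ has density $w_i=1$, except that $w_1=s_1^{-1/2}$ in a boundary chart. The support of $g$ lies in a box $\prod_iI_i$ with sides $\asymp r$ in one chart, and $g$ vanishes on all its faces except possibly $s_1=0$.

Let $\theta_i$ be a tent function on the middle half of $I_i$ with $m_i(\theta_i)=1$. Then $\|\theta_i\|_\infty+r\,{\rm Lip}(\theta_i)\lesssim1/m_i(I_i)$. Put $G_0=g\omega$ and
$$
G_i=\theta_1\cdots\theta_i\int g\omega\,dm_1\cdots dm_i,\qquad
u_i(s)=-\frac1{\omega(s)w_i(s_i)}\int_{\inf I_i}^{s_i}(G_{i-1}-G_i)\,dm_i .
$$
We have $G_q=0$ and $\|G_i\|_\infty+r\,{\rm Lip}(G_i)\lesssim1$. The last integral vanishes at both ends of $I_i$, and $u$ vanishes on the boundary of the box. Integrating by parts in $s_i$ and summing over $i$ gives the identity.

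The bounds are immediate for unweighted coordinates. For the weighted one, the function $s^{1/2}\int_a^st^{-1/2}G(t)\,dt$ is bounded by $2(s-a)\|G\|_\infty$, and its derivative by $2\|G\|_\infty$. Applying the first of these bounds to difference quotients handles the other directions. Transferring $u$ back through the chart changes only constants. ∎

**Lemma 2.** *Let $\rho=\sum_a\beta_a\varphi_{J,a}$, with $\mu(\rho)=1$ and $|\beta_a-1|\leq\eta\leq1/2$. There is $T:\mathbb B\to\mathbb B$ with $T_\sharp(\rho\mu)=\mu$ and ${\rm Lip}(T)\leq e^{C\eta(J+1)}$.*

*Proof.* Starting from $\beta_{J,a}=\beta_a$, define weighted averages by
$$
\beta_{j-1,a}\,\mu(\varphi_{j-1,a})=\sum_b\gamma_{ab}\beta_{j,b}\,\mu(\varphi_{j,b}).
$$
Set $\rho_j=\sum_a\beta_{j,a}\varphi_{j,a}$ and $\rho_{-1}=1$. Then $\mu(\rho_j)=1$, $|\rho_j-1|\leq\eta$ and ${\rm Lip}(\rho_j)\lesssim\eta2^j$. For $j\geq1$,
$$
\rho_j-\rho_{j-1}=\sum_ag_a,\qquad g_a=\sum_b\gamma_{ab}(\beta_{j,b}-\beta_{j-1,a})\varphi_{j,b},\qquad\mu(g_a)=0 .
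$$
Apply Lemma 1, with $r\asymp2^{-j}$, to each $g_a/(C\eta)$. For $j=0$, apply it to the whole difference. By bounded overlap we obtain a field $u$ with $\|u\|_\infty\lesssim\eta2^{-j}$, ${\rm Lip}(u)\lesssim\eta$ and $\mu((\rho_j-\rho_{j-1})\zeta)=\mu(u\cdot\nabla\zeta)$.

Let $\sigma_t=(1-t)\rho_j+t\rho_{j-1}$. The measures $\sigma_t\mu$ solve the continuity equation with velocity $v_t=-u/\sigma_t$, and ${\rm Lip}(v_t)\lesssim\eta$. Extend $v_t$ to $\mathbb R^q$ by composing with the projection onto $\mathbb B$. For a bounded Lipschitz velocity, every weakly continuous solution is carried by the flow (Ambrosio et al., 2008, Section 8.1). The time-one map therefore sends $\rho_j\mu$ to $\rho_{j-1}\mu$. It is $e^{C\eta}$-Lipschitz, and it preserves $\mathbb B$, the common support. Compose these $J+1$ maps. ∎

### A.2 Flattening a bounded density

**Lemma 3.** *Let $\nu\leq H\mu$ be a probability measure and let $J\geq2$. There is $\Phi:\mathbb B\to\mathbb B$ with ${\rm Lip}(\Phi)\lesssim(HJ)^3$ such that $|\Phi_\sharp\nu(\varphi_{J,a})/\mu(\varphi_{J,a})-1|\leq1/J$ for every $a$.*

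*Proof. Step 1 (A folding map).* There is a bi-Lipschitz bijection $\Gamma:[0,1]^q\to\mathbb B$ sending the uniform law to the uniform law (Griepentrog et al., 2008). Let $\varrho$ be the increasing radial map that sends the uniform law on $\mathbb B$ to $\mu$. It fixes $\partial\mathbb B$. It is Lipschitz because the density (1) is bounded below, and bounded above near the origin. Let ${\rm zig}(t)={\rm dist}(t,2\mathbb Z)$ act coordinatewise.

For integers $b,N$ chosen below, put $m=bN$ and $I=[0,m]^q$. Define $Z=\Gamma\circ{\rm zig}$ on the unit cells touching $\partial I$, and $Z=\varrho\circ\Gamma\circ{\rm zig}$ on the other cells. The two formulas agree on cell faces, so ${\rm Lip}(Z)\lesssim1$.

Let $\tilde\mu$ and $\tilde\nu$ be the images of $\mu$ and $\nu$ under $m\Gamma^{-1}$. The density of $\tilde\mu$ is $\asymp m^{1/2-q}{\rm dist}(u,\partial I)^{-1/2}$. For every unit cell $E$,
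$$
Z_\sharp(\tilde\mu|_E)\lesssim\tilde\mu(E)\,\mu. \tag{5}
$$
Indeed, on an interior cell the density is comparable to a constant, and $Z$ sends the uniform law to $\mu$. On a boundary cell the density is $\lesssim\tilde\mu(E)\,{\rm dist}(u,\partial E)^{-1/2}$, and $\Gamma\circ{\rm zig}$ sends this weight to a measure comparable to $\mu$.

*Step 2 (Independent shifts).* Divide $I$ into $N^q$ blocks of side $b$. On each block $\Omega$ not touching $\partial I$, apply
$$
\Theta(u)=u+\theta(u)U_\Omega,\qquad\theta(u)=\min\{1,{\rm dist}(u,\partial\Omega)/(4\sqrt q)\},
$$
with independent $U_\Omega$ uniform on $[0,2]^q$. Elsewhere let $\Theta$ be the identity. The displacement is $1/2$-Lipschitz and vanishes on $\partial\Omega$, so $\Theta$ is a bi-Lipschitz bijection of each block. Set $\Phi=Z\circ\Theta\circ m\Gamma^{-1}$. Then ${\rm Lip}(\Phi)\lesssim m$.

Call $\{\theta=1\}$ the core of an interior block. The rest of that block is mapped by $\Theta$ into $\mathcal O(b^{q-1})$ cells. The density of $\tilde\mu$ is comparable to a constant on each interior block, and the boundary blocks have total $\tilde\mu$-mass $\lesssim N^{-1/2}$. By (5), the part of $\tilde\nu$ outside the cores is therefore sent to a measure bounded by
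$$
CH(b^{-1}+N^{-1/2})\mu.
$$
Take $b=\lceil C'HJ\rceil$ and $N=\lceil C'H^2J^2\rceil$ with $C'$ large, so that this is at most $\mu/(2J)$.

*Step 3 (Concentration).* For $u$ in a core, $Z(u+U_\Omega)$ has law exactly $\mu$. Fix a hat $\varphi$ and let $Y_\Omega$ be the contribution of the core of $\Omega$ to $\Phi_\sharp\nu(\varphi)/\mu(\varphi)$. These variables are independent, and their means sum to a number in $[1-1/(2J),1]$. Moreover,
$$
0\leq Y_\Omega\lesssim H\tilde\mu(\Omega),\qquad\tilde\mu(\Omega)\lesssim N^{1/2-q}\leq N^{-3/2}.
$$
By Hoeffding's inequality, their sum deviates from its mean by more than $1/(2J)$ with probability at most $2\exp\{-cN^{3/2}/(HJ)^2\}\leq2\exp(-cC'^{3/2}J)$. There are $\mathcal O(2^{Jq})$ hats, so for large $C'$ some choice of shifts works for all of them. ∎

**Proposition 1.** *If $\nu$ is $H$-dominated at resolution $\delta=2^{-J}$, $J\geq2$, there is $T:\mathbb B\to\mathbb B$ with ${\rm Lip}(T)\lesssim(HJ)^3$ and $\mathcal W(T_\sharp\nu,\mu)\lesssim(HJ)^3\delta$.*

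*Proof.* The law $\nu'=\int\mu(\cdot\mid B(y,\delta))\,\nu(dy)$ satisfies $\mathcal W(\nu,\nu')\leq\delta$ and, by (2), $\nu'\lesssim H\mu$. Apply Lemma 3 to $\nu'$. Put $\beta_a=\Phi_\sharp\nu'(\varphi_{J,a})/\mu(\varphi_{J,a})$ and $\rho=\sum_a\beta_a\varphi_{J,a}$. Coupling within the support of each hat gives $\mathcal W(\Phi_\sharp\nu',\rho\mu)\lesssim\delta$. Follow $\Phi$ by the map of Lemma 2, whose Lipschitz constant is bounded because $\eta=1/J$. ∎

## Appendix B. Upper bounds

We use the bound of Fournier and Guillin (2015). For a law on a fixed bounded subset of $\mathbb R^p$, the expected Mallows distance to its $n$-point empirical law is $\mathcal O(n^{-1/p})$ if $p\geq3$, and $\mathcal O(n^{-1/2}\log n)$ if $p=2$.

### B.1 Alignment and the upper bound in Theorem 1

**Lemma 4.** *If a data-dependent $\Lambda$-Lipschitz map $f$ has $f(X_i)=f(X_i')$ for all $i\leq n$, then $\mathbb E\mathcal L_{\rm align}(f)\lesssim\Lambda^2n^{-2/d}$.*

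*Proof.* Let $\Delta$ be the distance in $\mathbb R^{2d}$ from a fresh pair $(X,X')$ to the nearest of these $n$ pairs. Then $|f(X)-f(X')|^2\leq2\Lambda^2\Delta^2$. The pairs lie in at most $M^2$ Lipschitz images of the cube, so their support can be partitioned into $\mathcal O(t^{-d})$ sets of diameter at most $t$. Since $p(1-p)^n\leq1/n$, we get $\mathbb P(\Delta>t)\lesssim\min\{1,t^{-d}/n\}$. Integrate against $2t\,dt$, using $d>2$. ∎

For Theorem 1, let $\mathbb P_n$ be the empirical law of $X_1,\ldots,X_n$. Minimise $\mathcal W(f_\sharp\mathbb P_n,\mathbb P_{\mathcal R})$ over the $L$-Lipschitz maps that align all training pairs. The map $f^\star$ is feasible almost surely. The minimiser therefore has matching error at most $2L\,\mathcal W(\mathbb P_n,\mathbb P_{\mathcal A})$, whose mean is $\mathcal O(n^{-1/d})$. Lemma 4 bounds its alignment loss. The same argument works in any closed subclass containing $f^\star$, such as the sphere-valued class of Jiao et al. (2025).

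### B.2 Proof of Theorem 2

*Step 1 (A good first sample).* With probability $1-\mathcal O(1/n)$, the first $n$ pairs have the following properties.

1. The assignment problem is feasible.
2. Each grid cube of dyadic side $r\in[\delta,1]$, and each open cube of side $2r$ centred at a vertex of that grid, satisfies $\mathbb P_{\mathcal A}(E)\lesssim(\#\{i\leq n:X_i\in E\}+\ell)/n$.
3. Each union of cubes of the fixed grid has empirical frequency within $\mathcal O((\ell/n)^{1/2})$ of its probability.

For the first property use the values of $f^\star$. Chernoff's bound applies to the $\mathcal O(n)$ balls of radius $2\delta$ centred on a $\delta$-net, each of which has $\mu$-mass $\gtrsim1/n$. Hoeffding's inequality controls the label frequencies. The second property is Chernoff's bound over polynomially many cubes, and the third is Hoeffding's inequality over boundedly many sets.

Condition on such a sample. Since $X_i\in E_k$ exactly when $k_i=k$,
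$$
|\mathbb P_{\mathcal A}(E_k)-\alpha_k|\lesssim(\ell/n)^{1/2}. \tag{6}
$$

*Step 2 (Geometry of the perturbation).* If $\psi_a(x)>0$, then $r_a<t(x)<7r_a$. At most $3\cdot2^d$ tents are thus positive at any point, and each tent overlaps boundedly many others. It follows that (4) is a convex combination of points of $\mathbb B$, that ${\rm Lip}(F)\lesssim1$, and that $F(X_i)=F(X_i')=y_i$ for $i\leq n$.

If $x\in[0,1]^d$ has $t(x)\geq5\delta/2$, choose a dyadic $r$ with $5r/2\leq t(x)<5r$. The nearest vertex at scale $r$ gives an index $a$ with $\psi_a(x)\geq1/2$. We can therefore partition $\{t\geq5\delta/2\}$ into sets $R_a\subseteq\{\psi_a\geq1/2\}$. The cube $\{\psi_a>0\}$ contains no training view, so $\mathbb P_{\mathcal A}(R_a)\lesssim\ell/n$.

*Step 3 (Domination).* Fix $y\in\mathbb B$ and write $p=\mu(B(y,\delta))\gtrsim1/n$. We bound the mass sent by $F$ into $B(y,2\delta)$.

First consider points with $t(x)<5\delta/2$. Each $\delta$-cube containing such a point of $F^{-1}(B(y,2\delta))$ lies within $\mathcal O(\delta)$ of a view with $y_i\in B(y,C\delta)$. Every $X_i$ inside that cube also has $y_i\in B(y,C\delta)$. By (3) there are $\mathcal O(n\ell p)$ such indices. The second property in Step 1 bounds the total contribution by $\mathcal O(\ell^2p)$.

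For the remaining points, put $Y_a=\mathbb P_{\mathcal A}\{x\in R_a:F(x)\in B(y,2\delta)\}\lesssim\ell/n$. Let $i(a)$ index a view within sup-norm distance $6r_a$ of $v_a$. Then $Y_a=0$ unless $|y_{i(a)}-y|<Cr_a$. For $x\in R_a$, conditionally on all perturbations except $\xi_a$, the point $F(x)$ is uniform on a ball of radius $\gtrsim r_a$. Hence $\mathbb EY_a\lesssim(\ell/n)(\delta/r_a)^q$. Each index serves as $i(a)$ boundedly often at each of the $\mathcal O(\ell)$ scales. By (3),
$$
\sum_a\mathbb EY_a\lesssim\sum_r\frac{\ell}{n}\Big(\frac\delta r\Big)^q\,n\ell\Big(\frac r\delta\Big)^qp\lesssim\ell^3p .
$$

Each $Y_a$ shares perturbation variables with boundedly many others. The $Y_a$ therefore split into boundedly many families of independent variables. Chernoff's bound gives $\sum_aY_a\lesssim\ell^3p+\ell^2/n\lesssim\ell^3p$ with probability $1-\mathcal O(n^{-2})$. A union bound over a $\delta$-net shows that $F_\sharp\mathbb P_{\mathcal A}$ is $\mathcal O(\ell^3)$-dominated with probability $1-\mathcal O(1/n)$.

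*Step 4 (Calibration).* On this event, (6) shows that the law $\nu_k$ of $F(X)$ given $X\in E_k$ is also $\mathcal O(\ell^3)$-dominated. Since $J\lesssim\ell$, Proposition 1 supplies a feasible calibration map with error $\mathcal O(\ell^{12}\delta)$. By the definition of $\hat T_k$,
$$
\mathcal W((\hat T_k)_\sharp\nu_k,\mu)\lesssim\ell^{12}\{\delta+\mathcal W(\hat\nu_k,\nu_k)\}.
$$
The second sample is independent of $F$ and $E_k$. Except with exponentially small probability, at least $\alpha_kn/2$ of its points fall in $E_k$. The right-hand side thus has mean $\mathcal O(\ell^{13}n^{-1/q})$.

By (6), the incorrect component weights and the mass outside $\bigcup_kE_k$ add $\mathcal O((\ell/n)^{1/2})$. The exceptional events add $\mathcal O(1/n)$ because $\hat f$ is sphere-valued. This proves the matching bound.

Finally, separation of the $E_k$ gives ${\rm Lip}(\hat f)\lesssim\ell^{12}$, and $\hat f$ always aligns the first $n$ pairs. Lemma 4 gives the alignment bound. ∎

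## Appendix C. Lower bounds

### C.1 A reference with holes and hidden patches

In Sections C.1–C.3 we rescale the inputs to $[0,L]^d$. The ideal encoder must then be $1$-Lipschitz, and the estimator is $\Lambda'$-Lipschitz with $\Lambda'=\Lambda/L$. For a large integer $b$, put
$$
N=\lceil(bn)^{1/d}\rceil,\qquad m=bN,\qquad h=1/m,\qquad\kappa=1/(20\sqrt q).
$$
For a site $a\in\{0,\ldots,m-1\}^d$, let $\bar a$ denote its first $q$ coordinates. Define the holes $\mathcal H_{\bar a}=\kappa h(\bar a+[0,1/4]^q)\subset\mathbb B$, with union $\mathcal H$.

**Source law.** The first part of $\mathbb P_S$ is the restriction $\sigma_h$ of $\mathbb P_{\mathcal R}$ to the complement of $\iota_1(\mathcal H)$. It is placed isometrically in $[7,9]^d$ by $z\mapsto(8,\ldots,8)+(z,0)$.

The second part consists of patches. Group the sites into $N^d$ blocks according to $\lfloor a/b\rfloor$, taken coordinatewise. Give each block an independent shift uniform on $[0,h]^d$, and set
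$$
x_a=h(a+\lfloor a/b\rfloor)+U_{\lfloor a/b\rfloor}.
$$
Patch $a$ is the image of $\alpha_1m^{q-d}\mu|_{\mathcal H_{\bar a}}$ under $y\mapsto x_a+(y-\kappa h\bar a,0)$. All patches lie in $D=[0,1+1/b]^d$, and together they carry the missing mass.

**Augmentations.** We use either $\mathcal A=\{{\rm id}\}$ or $\mathcal A=\{{\rm id},A_1,\ldots,A_d\}$, where
$$
A_j(x)=x+\tau\min\{1,(3-\|x\|_\infty)_+\}\,e_j,\qquad\tau=h/16.
$$
Both families satisfy Assumption 1 and do not depend on the shifts.

**Realizability.** Let $f^\star$ return $z$ on the first part. Let it return $\iota_1(y)$ on each patch and on the translates of that patch by sums of at most two vectors $\tau e_j$. This map is $1$-Lipschitz on each piece. For points in different pieces:

- in different translates of one patch, inputs differ by at least $h/20$ and outputs by at most $h/80$;
- at sites with $\|a-a'\|_\infty=s\geq1$, we have $\|x_a-x_{a'}\|_\infty\geq h\max\{1,s-1\}$, so inputs differ by at least $hs/3$ and outputs by at most $hs/16$;
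- between a patch and the first part, inputs differ by at least $5$ and outputs by at most $2$.

Kirszbraun's theorem gives a $1$-Lipschitz extension. It is invariant on the support of the views and has $\mathcal L(f^\star)=0$.

**Posterior reduction.** Generate each observation by first drawing its part, site and internal coordinate. Their law does not depend on the shifts. Reveal these variables to the learner, together with the shift of every block that is hit. The other shifts remain independent and uniform.

Let $\bar{\mathbb P}$ be the conditional mean of $\mathbb P_S$, and let $\bar{\mathcal L}$ be the risk under $\bar{\mathbb P}$. The risk is convex in the source law, so
$$
\mathbb E\{\mathcal L(\hat f)\mid\text{revealed data},\hat f\}\geq\bar{\mathcal L}(\hat f). \tag{7}
$$

At most a fraction $1/b$ of the blocks is hit. Each patch has mass $\asymp h^d$, with density comparable to uniform in its internal coordinate. In a block that is not hit, averaging over the shift spreads the points $x_a$ over cells that tile a cube of side $bh$. Shrink these cubes by $h$ on each side and call their union $G$. Then
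$$
\bar{\mathbb P}\geq c\,{\rm Leb}|_G,\qquad{\rm Leb}(D\setminus G)\lesssim1/b, \tag{8}
$$
with constants independent of $b$.

**Lemma 5 (Collapse is costly).** *There is $c_\ast>0$ such that, for all large $b$, the following holds. If $\int_D|\pi_kf-y_0|\,dx\leq c_\ast$ for some $k$ and $y_0$, then $\mathcal W(f_\sharp\bar{\mathbb P}_{\mathcal A},\mathbb P_{\mathcal R})\geq c_\ast$.*

*Proof.* The laws $(\pi_k)_\sharp\mathbb P_{\mathcal R}$ have no atoms. With $c$ as in (8), choose $r>0$ so that they give mass at most $c/(4M)$ to every ball of radius $2r$. If $c_\ast\leq r/4$, Markov's inequality, (8) and ${\rm id}\in\mathcal A$ give $\bar{\mathbb P}_{\mathcal A}\{|\pi_kf-y_0|\leq r\}\geq c/(2M)$. The test function $\min\{r,(2r-|\pi_kz-y_0|)_+\}$ is $\epsilon^{-1}$-Lipschitz. It shows that the distance is at least $\epsilon rc/(4M)$. ∎

### C.2 Proof of Theorem 3(a)

Use the second augmentation family and fix a $\Lambda'$-Lipschitz $f$. Let $v(x)$ be the average of $\pi_1f$ over $x+[0,\tau]^d$. Then $|v-\pi_1f|\lesssim\Lambda'h$ and $|\nabla v|\lesssim\Lambda'$.

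The derivative $\partial_jv(x)$ is the average of $\tau^{-1}\{\pi_1f(\cdot+\tau e_j)-\pi_1f\}$ over a face of that cube. Let $G'=\{x:x+[0,\tau]^d\subseteq G\}$, so that ${\rm Leb}(D\setminus G')\lesssim1/b$. By Fubini's theorem, Cauchy–Schwarz and (8),
$$
\int_{G'}|\nabla v|\lesssim h^{-1}\bar{\mathcal L}_{\rm align}(f)^{1/2}.
$$
Poincaré's inequality on $D$, together with $h\leq1/b$, gives a point $y_0$ with
$$
\int_D|\pi_1f-y_0|\lesssim h^{-1}\bar{\mathcal L}_{\rm align}(f)^{1/2}+\Lambda'/b .
$$
Take $b=\lceil C\Lambda'\rceil$ with $C$ large. By Lemma 5, either the matching error is at least $c_\ast$, or $\bar{\mathcal L}_{\rm align}(f)\gtrsim h^2$. In both cases $\bar{\mathcal L}(f)\gtrsim h^2\asymp\Lambda^{-2-2/d}n^{-2/d}$. Apply (7). ∎

### C.3 The lower bound in Theorem 1

Write $S=\bigcup_kS_k$, and let $\partial S$ be the union of the rims of the caps.

**Lemma 6 (Rigidity).** *Let $\rho:S\to[1/2,1]$ equal one near $\partial S$. If $f:S\to\mathbb R^{d^\star}$ is $1$-Lipschitz and $f_\sharp(\rho\,\mathbb P_{\mathcal R})\leq\mathbb P_{\mathcal R}$, then $f$ permutes the caps, preserves their weights, and agrees with an orthogonal map on each cap.*

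*Proof.* Comparing supports gives $f(S)\subseteq S$. For $z\in\partial S$, (2) gives $\mathbb P_{\mathcal R}(B(f(z),r))\gtrsim r^{q-1/2}$ for small $r$, which forces $f(z)\in\partial S$. Thus $f$ maps the collar $N_r=\{z\in S:{\rm dist}(z,\partial S)\leq r\}$ into itself.

For small $r$ we have $f_\sharp(\mathbb P_{\mathcal R}|_{N_r})\leq\mathbb P_{\mathcal R}|_{N_r}$. The two masses agree, so equality holds. Hence $f(N_r)\supseteq\partial S$, and letting $r\to0$ gives $f(\partial S)=\partial S$. A surjective $1$-Lipschitz self-map of a compact metric space is an isometry (Burago et al., 2001, Section 1.6). Since the caps are connected, $f$ permutes them and maps each rim isometrically onto a rim. Equality of the collar measures shows that it preserves the weights.

Each rim isometry extends to an orthogonal map $O$ between the corresponding caps. On the cap, $O^{-1}f$ fixes the rim and does not increase spherical distance, which is an increasing function of Euclidean distance. Every point of the cap lies on the unique shortest arc between two rim points, and so is fixed. ∎

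Use $\mathcal A=\{{\rm id}\}$ and a large constant $b$, chosen below. Then $h\asymp n^{-1/d}$. By (7), it suffices to find $c_0>0$ such that, for all large $n$,
$$
\mathcal W(f_\sharp\bar{\mathbb P},\mathbb P_{\mathcal R})\geq c_0h
$$
for every possible $\bar{\mathbb P}$ and every $(1+c_0)$-Lipschitz $f$. Suppose that no such $c_0$ exists. Along a sequence $n\to\infty$, there are then $\bar{\mathbb P}_n$ and $f_n$ with
$$
{\rm Lip}(f_n)\leq1+o(1),\qquad\mathcal W((f_n)_\sharp\bar{\mathbb P}_n,\mathbb P_{\mathcal R})=o(h). \tag{9}
$$

*Step 1 (Near-isometry).* Identify $S$ with its copy in the input space. By (9), the $f_n$ are uniformly bounded on the cube, so a subsequence converges uniformly on $S$. The measures $\sigma_h$ converge weakly to $\rho\,\mathbb P_{\mathcal R}$, where $\rho=1-4^{-q}$ on $\iota_1([0,\kappa]^q)$ and $\rho=1$ elsewhere. The limit map therefore satisfies the hypotheses of Lemma 6. On $S_1$ it is an orthogonal map $O$ onto some $S_k$ with $\alpha_k=\alpha_1$. Put $\pi=\pi_1O^{-1}$, which equals $\pi_k$ up to an orthogonal map of $\mathbb R^q$.

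The tangential differentials of $f_n$ on $S_1$ converge weakly in $L^2$ to that of $O$. Their squared Hilbert–Schmidt norms are at most $q+o(1)$, while that of the limit is $q$. The convergence is therefore strong. Thus $F_n=\pi f_n\iota_1$ tends to the identity uniformly and in $W^{1,2}(\mathbb B)$.

We use Lipschitz truncation: for $t>0$, a Lipschitz map $v$ on a ball is $t$-Lipschitz outside a set of measure $\lesssim t^{-2}\int|Dv|^2$. This follows from the pointwise maximal-function inequality (Hajłasz, 1996). Apply it to $F_n-{\rm id}$, with $t\to0$ slowly. Extend by Kirszbraun's theorem and project onto the ball of radius $\|F_n-{\rm id}\|_\infty$. We obtain bi-Lipschitz bijections $\Psi_n$ of $\mathbb R^q$ with
$$
\|\Psi_n-{\rm id}\|_\infty+{\rm Lip}(\Psi_n-{\rm id})=o(1),\qquad\mu\{\Psi_n\neq F_n\}=o(1). \tag{10}
$$

*Step 2 (The patches must enter the holes).* Put $s=\kappa h/8$ and $g_0(y)=(s-{\rm dist}_\infty(y,\mathcal H))_+$. Fix a Lipschitz cutoff $0\leq\chi\leq1$ that equals one near $S_k$ and zero near the other caps. The function
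$$
g(z)=\chi(z)\,g_0(\Psi_n^{-1}\pi z)
$$
has bounded Lipschitz constant. Both $g_0$ and $g_0\circ\Psi_n^{-1}$ are supported in $\mathbb B/2$, where the density of $\mu$ is uniformly continuous. A change of variables and (10) give
$$
\int g\,d\mathbb P_{\mathcal R}=\alpha_1\int_{\mathbb B}g_0\,d\mu+o(h),\qquad
\int g\circ f_n\,d\sigma_h=\alpha_1\int_{\mathbb B\setminus\mathcal H}g_0\,d\mu+o(h).
$$
Subtracting and using (9),
$$
\int_Dg\circ f_n\,d\bar{\mathbb P}_n=s\,\alpha_1\mu(\mathcal H)+o(h)=s\,\bar{\mathbb P}_n(D)+o(h).
$$
Let $u_n=\Psi_n^{-1}\pi f_n$. Since $g\circ f_n\leq g_0\circ u_n\leq s$, the subset of $D$ on which $g_0\circ u_n=0$ has $\bar{\mathbb P}_n$-mass $o(1)$. By (8), its Lebesgue measure is at most $C/b+o(1)$.

*Step 3 (Collapse).* Let $\Sigma$ equal $\kappa hj$ on each interval $\kappa h(j+[-1/8,3/8])$, $j\in\mathbb Z$, and be linear in between. It is $2$-Lipschitz and within $\kappa h$ of the identity. Applied coordinatewise, it makes $\Sigma\circ u_n$ locally constant on the open set $\{g_0\circ u_n>0\}$. Hence
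$$
\int_D|\nabla(\Sigma\circ u_n)|\leq C/b+o(1).
$$
Poincaré's inequality and (10) give points $y_n$ with $\int_D|\pi f_n-y_n|\leq C'/b+o(1)$, where $C'$ does not depend on $b$. For $b>2C'/c_\ast$, Lemma 5 contradicts (9). Together with Section B.1, this proves Theorem 1. ∎

### C.4 Proof of Theorem 3(b)

*Step 1 (The alternatives).* Let $r\asymp n^{-1/q}$, with a constant fixed below. Let $\delta=2^{-J}$ be the largest power of two with $\Lambda\sqrt q\,\delta\leq r$. Consider the hats $\varphi_a=\varphi_{J,a}$ whose vertices $\delta a$ lie in $\mathbb B/2$, and put $m_a=\mu(\varphi_a)\asymp\delta^q$. For independent fair bits $\omega_a\in\{0,1\}$, set
$$
\rho_\omega=1+\eta\sum_a\omega_a(\varphi_a-m_a),\qquad\eta=c/J .
$$
Let $\mathbb P_\omega$ be $\mathbb P_{\mathcal R}$ with $\mu$ replaced by $\rho_\omega\mu$ in its first component. Place it in the unit cube by $z\mapsto\{(1,\ldots,1)+(z,0)\}/2$.

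For small $c$, Lemma 2 gives a $2$-Lipschitz map $T$ sending $\rho_\omega\mu$ to $\mu$. The map equal to $\iota_1T\pi_1$ on $S_1$, and to the identity on the other caps, is $4$-Lipschitz in $z$. It is therefore $8$-Lipschitz in the input, and Assumption 2 holds. We work in the variable $z$ from now on.

*Step 2 (One encoder fits few alternatives).* Fix a $\Lambda$-Lipschitz $f$, and put $\tilde f=f\iota_1$ and $p_a=\tilde f(\delta a)$. The support of $\varphi_a$ is mapped to within $r$ of $p_a$. Choose a maximal $4r$-separated subfamily of the $p_a$, of size $N_f$.

The image of $\mathbb B/4$ lies within $5r$ of this subfamily and carries mass bounded below, uniformly in $\omega$. The $6r$-neighbourhood of the subfamily has spherical measure $\lesssim N_fr^q$. Since $\mathbb P_{\mathcal R}$ is absolutely continuous, there is $c'>0$ such that $N_f\leq c'r^{-q}$ implies $\mathcal W(f_\sharp\mathbb P_\omega,\mathbb P_{\mathcal R})\gtrsim r$ for every $\omega$.

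Suppose instead that $N_f>c'r^{-q}$. Among the disjoint balls $B(p_a,2r)$, retain the $N'=\lfloor N_f/2\rfloor$ of least $\tilde f_\sharp\mu$-mass. Their total mass is at most $1/2$. If $\omega$ and $\omega'$ differ exactly on a set $\Delta$ of retained indices, use the $1$-Lipschitz function
$$
g(z)=\sum_{a\in\Delta}(\omega_a-\omega_a')\min\{r,(2r-|z-p_a|)_+\}.
$$
It satisfies $|\mu(g\circ\tilde f)|\leq r/2$, and $g\circ\tilde f=(\omega_a-\omega_a')r$ on the support of $\varphi_a$ for $a\in\Delta$. Thus
$$
\mathcal W(f_\sharp\mathbb P_\omega,f_\sharp\mathbb P_{\omega'})\geq\frac{\alpha_1\eta r}2\sum_{a\in\Delta}m_a\gtrsim\eta r\delta^q|\Delta| .
$$

Put $t=c''\eta r(\delta/r)^q$ with $c''$ small. Once the other bits are fixed, the vectors $\omega$ with matching error at most $t$ form a set of Hamming diameter at most $N'/4$. By Hoeffding's inequality, this set has probability at most $e^{-N'/8}$. In both cases, therefore,
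$$
\Pr_\omega\{\mathcal W(f_\sharp\mathbb P_\omega,\mathbb P_{\mathcal R})\leq t\}\leq\exp(-\bar c\,r^{-q}), \tag{11}
$$
with $\bar c>0$ independent of $f$, $r$ and $\Lambda$.

*Step 3 (Information).* The mutual information between $\omega$ and the sample is at most $n\max_\omega\chi^2(\mathbb P_\omega,\mathbb P_{\mathcal R})\leq n$. Apply the data-processing inequality to the event that $\hat f$ has matching error at most $t$, comparing the joint law of $(\omega,\hat f)$ with the product of its marginals. By (11), that event has probability at most $(n+\log2)/(\bar c\,r^{-q})$.

Taking $r=\{\bar c/(2n+2)\}^{1/q}$ makes this at most $1/2$. Since $\delta\asymp r/\Lambda$ and $J\asymp\log(n\Lambda)$,
$$
V_n^0(\Lambda)\geq\frac{\lambda t}2\gtrsim\frac{n^{-1/q}}{\Lambda^q\log(n\Lambda)} .\qquad∎
$$
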